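\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[small]{caption}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\fidbin}{f_{\textup{id,bin}}}

\title{\bf A Short Proof of the Worst-Case Bounds\\ for Reaching EF1 by Exchanges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An unfair allocation of indivisible goods can often be repaired by letting agents exchange goods one for one.
For $n$ agents who have additive utilities and hold $s$ goods each, Yuen, Igarashi, Kamiyama, and Suksompong showed that reaching envy-freeness up to one good (EF1) takes roughly $s(n-1)/2$ exchanges in the worst case.
We give a short, self-contained proof of their bounds, in which the transposition of a square array replaces their analysis of circuit partitions in a directed graph.
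The proof yields the upper bound $s(n-1)/2+r(n-r)/2$, where $r = s \bmod n$, which is strictly smaller than theirs whenever $r\ge 3$.
\end{abstract}

\section{Introduction}

Fair division asks how resources should be shared among agents whose preferences may differ.
When the resources are indivisible goods, envy cannot always be avoided, and a standard benchmark is \emph{envy-freeness up to one good (EF1)} \citep{LiptonMaMo04,Budish11}.
This benchmark tolerates envy that a single good in the envied bundle can account for.

Often the goods already have owners, and one would like to achieve fairness with little disruption.
\citet{YuenIgKa25} measured the disruption by the number of \emph{exchanges}, in each of which two agents trade one good for another.
Besides classifying the complexity of the associated decision problems, they nearly determined the number $f(n,s)$ of exchanges needed in the worst case to reach EF1, when $n\ge 2$ agents with additive utilities hold $s$ goods each.
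Let $r = s \bmod n$.
Their Theorems~5.1 and~5.2 state that $f(2,s)=\lfloor s/2\rfloor$, that $f(n,s)=s(n-1)/2$ if $r=0$, and that
\begin{equation}\label{eq:known}
\frac{s(n-1)}{2}-\frac{n-r}{2}\;\le\; f(n,s)\;\le\;\frac{s(n-1)}{2}+\frac{r(n-3)}{2}+1 \qquad\text{if } r>0.
\end{equation}
This is the main quantitative result of their paper, and it is the one that we reprove.
We do not revisit their complexity results.

\subsection{Our Results}

Like \citet{YuenIgKa25}, we group the goods into blocks of size $n$ and aim for an EF1 allocation in which every agent has one good from each block.
Such an allocation exists by an argument of \citet{BiswasBa18}, which we give in full in Section~\ref{sec:prelim}.
We cannot control which good of a block goes to which agent, so the task is to design blocks for which \emph{every} outcome is cheap to reach.

The difficulty lies in the $r$ goods per agent that are left over once the bundles have been cut into as many blocks as possible.
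The original proof fills the remaining blocks from consecutive agents and invokes a formula of \citet{IgarashiKaSu24}, which expresses the distance between two allocations through a largest circuit partition of a directed graph.
It then finds a cycle within each of these blocks, bounds the total length of the cycles, and partitions the other edges into further circuits.

In Section~\ref{sec:general}, we choose the blocks so that none of these steps is needed.
With our choice, all but $r$ agents fetch their goods directly, and what remains is to transpose an $r\times r$ array.
One lemma covers both the leftover goods and the others, and it gives
\[
f(n,s)\le \frac{s(n-1)}{2}+\frac{r(n-r)}{2}.
\]
For $r>0$, the upper bound in \eqref{eq:known} exceeds this one by exactly $(r-1)(r-2)/2\ge 0$.
To cover the whole result, we also include the sharper bound for two agents and the lower bound; these were already easy, and we use the constructions of \citet{YuenIgKa25} for both.
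In Section~\ref{sec:idenbin}, we give a direct proof of their companion bounds for identical binary utilities.

\subsection{Additional Related Work}

\citet{IgarashiKaSu24} asked when two given EF1 allocations can be connected by exchanges that preserve EF1, a question taken further by \citet{FrankSu26}.
In our setting, the intermediate allocations are unrestricted and any EF1 allocation will do as a target.
Other recent papers count the goods that change owners instead of the exchanges.
\citet{BredereckDeIn26} studied the complexity of minimizing this count, while \citet{KonevPoKe26} bounded it for allocations that cease to be EF1 after a utility is perturbed.
We are not aware of an earlier alternative proof or improvement of \eqref{eq:known}.

\section{Preliminaries}\label{sec:prelim}

An \emph{instance} has agents $N=\{1,\dots,n\}$ with $n\ge2$, a finite set $M$ of goods, and utilities $u_i(g)\ge0$ for $i\in N$ and $g\in M$.
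Utilities are additive throughout: $u_i(S)=\sum_{g\in S}u_i(g)$ for $S\subseteq M$.
An \emph{allocation} $\mathcal A=(A_1,\dots,A_n)$ partitions $M$ into \emph{bundles}, with $A_i$ held by agent~$i$; it is \emph{$s$-balanced} if all bundles have size $s$.
Agent $i$ \emph{envies} agent $j$ if $u_i(A_i)<u_i(A_j)$.
The allocation is \emph{EF1} if, whenever $i$ envies $j$, some $g\in A_j$ satisfies $u_i(A_i)\ge u_i(A_j\setminus\{g\})$.

An \emph{exchange} swaps the owners of two goods in different bundles, so it leaves all bundle sizes unchanged.
For $s\ge1$, we denote by $f(n,s)$ the maximum, over all instances with $n$ agents and $ns$ goods and all $s$-balanced initial allocations, of the fewest exchanges that lead to an EF1 allocation.

A \emph{block} is a set of $n$ goods.
Given a partition of the goods into blocks, we call an allocation \emph{transversal} if every bundle contains exactly one good from each block.
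The following fact and its proof are due to \citet{BiswasBa18}, who built on the envy cycle elimination of \citet{LiptonMaMo04}.

\begin{proposition}\label{prop:blocks}
For every instance and every partition of its goods into blocks, some transversal allocation is EF1.
\end{proposition}

\begin{proof}
Start with empty bundles and hand out one block at a time, maintaining EF1.
Before each block, as long as there is a cycle of agents each of whom envies the next, give every agent on the cycle the bundle of the next.
The bundles stay intact and nobody's utility drops, so EF1 is preserved.
The total utility rises each time, so eventually no such cycle is left.

We can now order the agents so that each precedes everyone she envies.
In this order, let each agent pick a favorite remaining good of the block.
If $i$ did not envy $j$ before these picks, then removing $j$'s new good eliminates any envy.
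If she did, then she picked before $j$, so her envy has not grown and removing the same good as before eliminates it.
\end{proof}

\section{Worst-Case Bounds}

We treat arbitrary additive utilities first, and then the identical binary case.

\subsection{General Utilities}\label{sec:general}

The upper bound rests on the following lemma, in which utilities play no role.
Figure~\ref{fig:blocks} illustrates the proof.

\begin{lemma}\label{lem:transpose}
Suppose that each of the $n$ agents holds $k$ goods, where $0\le k\le n$.
Then these goods can be partitioned into blocks so that every transversal allocation of them is reachable with at most $k(n-k)+\binom k2$ exchanges.
\end{lemma}

\begin{proof}
List each agent's goods in any order.
For $i\in\{1,\dots,k\}$, let the block $D_i$ consist of all $k$ goods of agent~$i$ and the $i$th good of each of the agents $k+1,\dots,n$.
Fix a transversal allocation, and let $g_{ij}$ be the good of $D_i$ that it assigns to agent $j$.

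First, for each pair $(i,j)$ with $i\le k<j$, let agent $j$ exchange her one good from $D_i$ for $g_{ij}$, unless she already holds $g_{ij}$.
This takes at most $k(n-k)$ exchanges, none of which moves a good delivered for an earlier pair.
Each of them swaps two goods of the same block, so the number of goods that an agent holds from a block never changes.

Agents $k+1,\dots,n$ now have their final bundles, and each agent $i\le k$ holds the rest of $D_i$, namely $g_{i1},\dots,g_{ik}$.
To finish, exchange $g_{ij}$ with $g_{ji}$ for each of the $\binom k2$ pairs $i<j\le k$.
\end{proof}

\begin{figure}[ht]
\[
\begin{array}{c|ccc}
\text{agent }1& D_1&D_1&D_1\\
\text{agent }2& D_2&D_2&D_2\\
\text{agent }3& D_3&D_3&D_3\\ \hline
\text{agent }4& D_1&D_2&D_3\\
\text{agent }5& D_1&D_2&D_3
\end{array}
\quad\xrightarrow{\ \le\, k(n-k)\ }\quad
\begin{array}{ccc}
g_{11}&g_{12}&g_{13}\\
g_{21}&g_{22}&g_{23}\\
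g_{31}&g_{32}&g_{33}\\ \hline
g_{14}&g_{24}&g_{34}\\
g_{15}&g_{25}&g_{35}
\end{array}
\quad\xrightarrow{\ \binom k2\ }\quad
\begin{array}{ccc}
g_{11}&g_{21}&g_{31}\\
g_{12}&g_{22}&g_{32}\\
g_{13}&g_{23}&g_{33}\\ \hline
g_{14}&g_{24}&g_{34}\\
g_{15}&g_{25}&g_{35}
\end{array}
\]
\caption{Lemma~\ref{lem:transpose} for $n=5$ and $k=3$. Each row is a bundle, and the left array shows the block of each good. The bottom rows are corrected first, and then the top square is transposed.}
\label{fig:blocks}
\end{figure}

\begin{theorem}\label{thm:upper}
Let $n\ge2$ and $s\ge1$ be integers, and let $r=s\bmod n$.
For additive utilities,
\[
f(n,s)\le\frac{s(n-1)}2+\frac{r(n-r)}2 .
\]
In addition, $f(2,s)\le\lfloor s/2\rfloor$.
\end{theorem}

\begin{proof}
Let $\mathcal A$ be an $s$-balanced allocation, and write $s=qn+r$.
Split the goods into $q$ parts that contain $n$ goods of every agent and one part that contains $r$ goods of every agent.
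Partition each part into blocks using Lemma~\ref{lem:transpose}.
By Proposition~\ref{prop:blocks}, applied to all of these blocks together, some transversal allocation is EF1.
By the lemma, we can reach it, one part at a time, with at most
\[
q\binom n2+r(n-r)+\binom r2=\frac{s(n-1)}2+\frac{r(n-r)}2
\]
exchanges.

For the second claim, let $n=2$.
Divide each of $A_1$ and $A_2$ by letting the agents alternately pick a favorite remaining good, with the original owner starting.
Each agent obtains $\lfloor s/2\rfloor$ of the other's goods, so $\lfloor s/2\rfloor$ exchanges realize the outcome.
Let $\{i,j\}=\{1,2\}$.
Every pick of agent $j$, except her opening pick from $A_j$, directly follows a pick of agent $i$ from the same set, which $i$ values at least as much.
Hence $i$ does not envy $j$ once that opening pick is removed, and the outcome is EF1.
\end{proof}

The lower bound comes from agents who value everything except what they own.

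\begin{theorem}\label{thm:lower}
For all integers $n\ge2$ and $s\ge1$, we have $f(n,s)\ge n(s-\lceil s/n\rceil)/2$.
This is witnessed by an instance in which all utilities of single goods are $0$ or $1$.
\end{theorem}

\begin{proof}
Take an $s$-balanced allocation $\mathcal A$, and let agent $i$ have utility $0$ for each good in $A_i$ and $1$ for each other good.
Let $\mathcal B$ be a reachable EF1 allocation, so that $u_i(B_j)=s-|A_i\cap B_j|$.
If agent $i$ keeps $k$ of her goods, then EF1 forces every other bundle to contain at least $k-1$ goods of $A_i$.
Thus $s>n(k-1)$, that is, $k\le\lceil s/n\rceil$.
At least $n(s-\lceil s/n\rceil)$ goods therefore change owners, and an exchange moves only two.
\end{proof}

These two theorems imply the full result quoted in the introduction.
For $n=2$, both give $\lfloor s/2\rfloor$, and for $r=0$, both give $s(n-1)/2$.
For $r>0$, we have $n\lceil s/n\rceil=s+n-r$, so Theorem~\ref{thm:lower} is the left inequality of \eqref{eq:known}.
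The right inequality follows from Theorem~\ref{thm:upper} because
\[
\frac{r(n-3)}2+1-\frac{r(n-r)}2=\frac{(r-1)(r-2)}2\ge0 .
\]

\subsection{Identical Binary Utilities}\label{sec:idenbin}

Define $\fidbin(n,s)$ like $f(n,s)$, but over instances in which each good is either \emph{valuable} (worth $1$ to everyone) or \emph{worthless} (worth $0$ to everyone).
The next statement is Theorem~5.3 of \citet{YuenIgKa25}, with the cases of even and odd $n$ merged.
They derived it from an exact formula for the optimal number of exchanges.
We keep their example and their greedy rule, but bypass the formula.

\begin{theorem}
Let $n\ge2$ and $s\ge1$ be integers, and let $\lambda=\lfloor n/2\rfloor s/n$.
Then
\[
\lceil n/2\rceil\cdot\lfloor\lambda\rfloor\le\fidbin(n,s)\le\lceil n/2\rceil\cdot\lambda .
\]
\end{theorem}

\begin{proof}
Let $a_i$ be the number of valuable goods that agent $i$ currently holds, and let $\mu$ be the average of the $a_i$, which exchanges do not affect.
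An allocation is EF1 exactly when $\max_i a_i-\min_i a_i\le1$.

For the lower bound, let $\lfloor n/2\rfloor$ agents hold only valuable goods and the other $\lceil n/2\rceil$ only worthless ones, so that $\mu=\lambda$.
Each agent in the second group must end with at least $\lfloor\lambda\rfloor$ valuable goods, and an exchange brings at most one valuable good into this group.

For the upper bound, as long as the allocation is not EF1, let an agent with the largest $a_i$ give a valuable good to an agent with the smallest $a_i$ in return for a worthless one.
The process ends because $\sum_i a_i^2$ decreases.
Assume that it makes at least one exchange.
Just before the last one, $\max_i a_i\ge\mu+1$ or $\min_i a_i\le\mu-1$.
The maximum never rises and the minimum never falls, so the same inequality held before every exchange.

Write $x^+=\max\{x,0\}$.
In the first case, each exchange lowers $\sum_i\lfloor(a_i-\mu)^+\rfloor$ by one: the giver's term drops by one, and the receiver's term stays zero because she was below $\mu$.
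In the second case, symmetrically, each exchange lowers $\sum_i\lfloor(\mu-a_i)^+\rfloor$ by one.
The number of exchanges is thus at most the initial value of $\sum_i(a_i-\mu)^+=\sum_i(\mu-a_i)^+$.
With $P$ the set of agents who start above~$\mu$, this value is
\[
\sum_{i\in P}(a_i-\mu)=\frac1n\sum_{i\in P}\sum_{j\notin P}(a_i-a_j)\le\frac sn\,|P|\,(n-|P|)\le\lceil n/2\rceil\cdot\lambda .\qedhere
\]
\end{proof}

\section{Conclusion and Future Work}

We have shown that, once the blocks are laid out suitably, the upper bound of \citet{YuenIgKa25} for additive utilities and bundles of equal size follows from an explicit list of exchanges, and improves when $r\ge3$.
We have not determined $f(n,s)$ in general: for $n\ge3$ and $r>0$, the bounds in Theorems~\ref{thm:upper} and~\ref{thm:lower} still differ by $(r+1)(n-r)/2$.
Our blocks are chosen without looking at the utilities, and it would be interesting to know whether a choice that depends on them can close this gap.

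\begin{thebibliography}{8}

\bibitem[Biswas and Barman(2018)]{BiswasBa18}
Arpita Biswas and Siddharth Barman.
\newblock Fair division under cardinality constraints.
\newblock In \emph{Proceedings of the 27th International Joint Conference on Artificial Intelligence (IJCAI)}, pages 91--97, 2018.

\bibitem[Bredereck et~al.(2026)]{BredereckDeIn26}
Robert Bredereck, Eva Deltl, Tanmay Inamdar, Pallavi Jain, Pranjal Pandey, and Bin Sun.
\newblock Reaching fairness by reallocating goods.
\newblock arXiv:2608.30669, 2026.

\bibitem[Budish(2011)]{Budish11}
Eric Budish.
\newblock The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes.
\newblock \emph{Journal of Political Economy}, 119(6):1061--1103, 2011.

\bibitem[Frank and Suksompong(2026)]{FrankSu26}
Fabian Frank and Warut Suksompong.
\newblock Reconfiguration in fair division revisited.
\newblock arXiv:2609.15358, 2026.

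\bibitem[Igarashi et~al.(2024)]{IgarashiKaSu24}
Ayumi Igarashi, Naoyuki Kamiyama, Warut Suksompong, and Sheung Man Yuen.
\newblock Reachability of fair allocations via sequential exchanges.
\newblock In \emph{Proceedings of the 38th AAAI Conference on Artificial Intelligence (AAAI)}, 2024.

\bibitem[Konev et~al.(2026)]{KonevPoKe26}
Alexander Konev, Tomasz Ponitka, Bart de Keijzer, and Maria Polukarov.
\newblock The fragility of EF1 allocations.
\newblock arXiv:2612.18859, 2026.

\bibitem[Lipton et~al.(2004)]{LiptonMaMo04}
Richard J. Lipton, Evangelos Markakis, Elchanan Mossel, and Amin Saberi.
\newblock On approximately fair allocations of indivisible goods.
\newblock In \emph{Proceedings of the 5th ACM Conference on Electronic Commerce (EC)}, pages 125--131, 2004.

\bibitem[Yuen et~al.(2025)]{YuenIgKa25}
Sheung Man Yuen, Ayumi Igarashi, Naoyuki Kamiyama, and Warut Suksompong.
\newblock Reforming an unfair allocation by exchanging goods.
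\newblock In \emph{Proceedings of the 36th International Symposium on Algorithms and Computation (ISAAC)}, pages 54:1--54:21, 2025.
\newblock Theorem numbers refer to the full version, arXiv:2412.19264.

\end{thebibliography}

\end{document}
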